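\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\np}{\|p\|_{1/3}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Exact Limits of Element-Wise Gradient Quantization for Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To lower the communication cost of distributed Stochastic Gradient Descent (SGD), Yan et al.\ truncate each gradient element and round it randomly to one of $n=s+1$ non-uniform levels. We determine how far their error term can be improved, at every number of levels. For any log-concave density $p$, we prove that every $n$-level quantizer has mean squared error at least $(\int p^{1/3})^3/(12(n+\kappa_n)^2)$, where $\kappa_n$ is given by an explicit recursion and increases to a constant $\kappa\in(1.126,1.143)$. The bound is attained for every $n$, and by the Laplace density when $n$ is odd. We also show that $\kappa$ gives the exact second-order term of the Panter--Dite formula for Gaussian, Laplace, logistic and many other sources. For truncation with random rounding, the sharp lower bound is $(\int p^{1/3})^3/(6(s+3)^2)$. Consequently, the Laplace error term of Yan et al.\ can be reduced by a factor of at most $3/2$ within their scheme, and at most $3$ by any element-wise scheme. Both factors are approached as $s$ grows.
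\end{abstract}

\section{Introduction}
In distributed SGD, clients repeatedly upload gradients to a server, and these uploads often dominate the cost of training. A common remedy is to represent each gradient element by a few bits~\cite{qsgd}. The levels can be fitted to a model of the data, usually Gaussian or Laplace, and outliers can be truncated or sent separately~\cite{banner,quicfl}.

Yan et al.~\cite{yan} choose the truncation threshold and the levels together. With $N$ clients, dimension $d$, $s+1$ levels and Laplace elements of scale $\gamma$, compression adds the term
\begin{equation}\label{eq:yan}
\cE_{TQ}=\frac{27d\gamma^2}{N\big(s+\frac{3\sqrt6}{2}\big)^2}
\end{equation}
to their convergence bound. This expression is a high-resolution formula in which the number of levels has been \emph{shifted by a constant}. At two to four bits the shift has a large effect. Since \eqref{eq:yan} minimizes an estimate for one family of quantizers, it leaves open which leading constant and which shift are really possible.

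Classical theory supplies the leading constant. Write $\np=(\int p^{1/3})^3$. As $n\to\infty$, the least $n$-level error is asymptotic to $\np/(12n^2)$~\cite{panter,graf}, and random rounding doubles this value~\cite{pages}. The formula is not a lower bound at finite $n$: for four Laplace levels it exceeds the optimum by more than half. Shifted versions were proposed long ago as approximations~\cite{roe,wood}, and exact recursions are known for exponential and Laplace sources~\cite{sullivan}. The general lower bounds that we know at finite $n$ either lose a constant factor, as rate-distortion bounds do~\cite{kostina}, or measure cell widths in place of squared error~\cite{elias}.

We show that a shifted formula is a lower bound for every log-concave source, and we find the best shift for every $n$. The proof replaces the density between each two adjacent levels by an exponential. The key step is that these exponentials, although chosen separately, fit without overlap into the two sides of a single Laplace density. Our contributions are as follows.

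$\bullet$ We compute, for every $n$, the minimum over all log-concave densities and all $n$-level quantizers of the error divided by $\np$.

$\bullet$ We prove that the limiting shift $\kappa$ is the second-order term of the Panter--Dite formula for all log-concave densities on the line with regular tails.

$\bullet$ For truncation with random rounding, we prove that the shift of $s$ always lies in $[\sqrt2,3]$, and that both ends are attained for every $s$.

$\bullet$ For Laplace gradients, we give a closed-form threshold and levels that are optimal for that scheme within a factor $1+1/(3s+9)$.

\section{Problem Formulation}
There are $N$ clients and a server, who minimize a smooth function $F$ on $\mathbb{R}^d$. In each round, client $i$ computes a stochastic gradient $\bm g^{(i)}$ and sends one of $n=s+1$ symbols for each element. A budget of $b$ bits means $n=2^b$. The server forms an estimate $\bar{\bm g}$ and takes the step $\bm\theta\leftarrow\bm\theta-\eta\bar{\bm g}$.

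The usual descent argument bounds the average of $\mathbb{E}\|\nabla F\|^2$ by a vanishing term plus the mean squared error of $\bar{\bm g}$. The part of this error due to compression is
\begin{equation}\label{eq:E}
\cE=\mathbb{E}\Big\|\bar{\bm g}-\frac1N\sum_{i=1}^N\bm g^{(i)}\Big\|^2 .
\end{equation}
The term \eqref{eq:yan} is the estimate of $\cE$ obtained in~\cite{yan}. We ask for the least possible value of $\cE$ itself.

We call a scheme \emph{element-wise} if the symbol sent for $g^{(i)}_j$ is $e_{ij}(g^{(i)}_j,\omega)$, where $\omega$ is independent of the gradients and contains all private and shared randomness. The maps $e_{ij}$ are arbitrary, and $\bar{\bm g}$ may be any function of $\omega$ and all the symbols. Vector quantization, variable-length coding and error feedback are outside this model, as they are in~\cite{yan}.

\section{Error of Element-Wise Quantizers for Distributed SGD}
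This section reduces \eqref{eq:E} to a scalar problem and then estimates the error between adjacent levels. Let $\cL=\{l_0<\dots<l_s\}$ be a set of $n$ levels.

\textbf{Nearest-Level Quantization.} An input $x$ incurs the squared error $W(x)=\min_k(x-l_k)^2$. No rule with outputs in $\cL$ does better.

\textbf{Two-Stage Quantization.} The scheme of~\cite{yan} truncates $x$ to $[l_0,l_s]$ and rounds the result without bias to an adjacent level. The server averages the rounded values. The mean squared error at $x$ is
\[
V(x)=\begin{cases}(x-l_{k-1})(l_k-x),&x\in[l_{k-1},l_k],\\ W(x),&\text{otherwise.}\end{cases}
\]
We do not require $l_0=-l_s$. The two optimal errors are
\[
D_n(p)=\inf_{\cL}\int Wp,\qquad S_s(p)=\inf_{\cL}\int Vp .
\]

We keep the independence model of~\cite{yan} and relax its Laplace assumption.

\begin{assumption}[Independence]\label{as:iid}
The $Nd$ elements $g^{(i)}_j$ are independent with common density $p$.
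\end{assumption}

\begin{assumption}[Log-Concavity]\label{as:lc}
The function $\ln p$, with values in $[-\infty,\infty)$, is concave.
\end{assumption}

\begin{lemma}[Reduction to One Element]\label{lem:reduce}
Under Assumptions~\ref{as:iid} and~\ref{as:lc}, the infimum of $\cE$ over element-wise schemes is $\frac dN D_n(p)$. The two-stage scheme has $\cE\ge\frac dN\int Vp$, with equality if $p$ and $\cL$ are symmetric about zero.
\end{lemma}

The proof is in Appendix~\ref{app:reduce}. Assumption~\ref{as:iid} is an idealization. It produces the factor $1/N$ here and plays no part in our bounds on $D_n$ and $S_s$.

We now change the normalization. For a parameter $M>0$, put $q=Mp^{1/3}/\int p^{1/3}$. Then $q$ is log-concave, $\int q=M$, and
\begin{equation}\label{eq:scale}
\int Wp=\frac{\np}{M^3}\int Wq^3 ,
\end{equation}
and likewise for $V$. The levels cut the line into $n+1$ open intervals, which we call \emph{pieces}. Two of them are unbounded. The \emph{mass} of an interval is the integral of $q$ over it. In the interior of the support of $q$, define
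\[
u=(1/q)',
\]
using the right derivative. Since $1/q$ is convex, $u$ is nondecreasing.

\begin{lemma}[Error of One Piece]\label{lem:piece}
Let the levels lie in the interior of the support of $q$.

(a) A piece $I$ of mass $\Delta$ has $\int_IVq^3\ge\Delta^3/6$ if it is bounded, and $\int_IVq^3\ge2\Delta^3/27$ if it is unbounded.

(b) An interval $J$ of mass $t$ with a level $l$ as its left endpoint satisfies
\[
\int_J(x-l)^2q^3\le\frac{t^3}{3}-\frac{u(l)t^4}{4}.
\]
If $l$ is the right endpoint, the minus sign becomes a plus sign.

(c) A bounded piece $I=(a,a')$ of mass $1$ satisfies
\[
\int_IVq^3\le\frac16+\frac{u(a')-u(a)}{24}.
\]
\end{lemma}

See Appendix~\ref{app:piece} for the proof. Part (a) will give the lower bound for the two-stage scheme. Its natural analogue $\int_IWq^3\ge\Delta^3/12$ is false, because an exponential does better than a constant on every piece. To treat arbitrary quantizers, we must show that these gains have a bounded sum.

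Define the \emph{score} of a piece $I$ by
\begin{equation}\label{eq:score}
G_I(q)=\int_I\Big(\frac32q-6Wq^3\Big)-1 .
\end{equation}
For $T>0$, direct integration gives
\begin{equation}\label{eq:gap}
\int_0^T\!\min(z,T-z)^2e^{-z}\dd z=2-2Te^{-T/2}-2e^{-T}.
\end{equation}
Let $\tilde q(x)=Ce^{-\beta x}$ with $\beta>0$. For a piece $(a,a')$ with $a$ finite, put $R=\tilde q(a)/\beta$ and $r=\tilde q(a')/\beta$. Then $\int_I\tilde q=R-r$, and by \eqref{eq:gap} the integral $\int_IW\tilde q^3$ equals
\begin{equation}\label{eq:c}
c(r,R)=\frac{2}{27}\Big[R^3-r^3-3(rR)^{3/2}\ln\frac Rr\Big].
\end{equation}
This includes $a'=\infty$, where $r=0$ and the logarithmic term is read as zero. The score of $\tilde q$ is therefore
\[
f(r,R)=\tfrac32(R-r)-6c(r,R)-1 .
\]

\begin{lemma}[Exponential Replacement]\label{lem:replace}
Let $q$ be positive and continuously differentiable on $\mathbb{R}$. To each piece $I$ with $G_I(q)>0$ one can assign a sign and a bounded interval $(r_I,R_I)\subset(0,\infty)$ such that $G_I(q)\le f(r_I,R_I)$ and intervals with the same sign are disjoint.
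\end{lemma}

The proof is in Appendix~\ref{app:replace}. The lemma turns an optimization over densities and levels into a problem of packing intervals. To solve that problem, let $J_m$ be the least error of $m$ levels for the density $e^{-x}$ on $[0,\infty)$, when the first level is fixed at $0$. As in~\cite{sullivan}, memorylessness gives a recursion. By \eqref{eq:gap}, it reads $J_1=2$ and
\begin{equation}\label{eq:rec}
J_{m+1}=\min_{z>0}\big[2-4ze^{-z}-(2-J_m)e^{-2z}\big].
\end{equation}
Put
\[
\rho_m=\frac{3}{2\sqrt{J_m}},\qquad v_m=\rho_m-m,\qquad v_0=0 .
\]
By scaling, if $\tilde q$ is an exponential of mass $R$ on a half-line, then $m$ levels, one of them at the endpoint, give
\begin{equation}\label{eq:half}
\min\int W\tilde q^3=\frac{R^3J_m}{27}=\frac{R^3}{12\rho_m^2}.
\end{equation}

\begin{lemma}[Interval Packing]\label{lem:pack}
The maximum of $\sum_kf(r_k,R_k)$ over families of at most $m$ disjoint bounded intervals $(r_k,R_k)\subset(0,\infty)$ is $v_m$. The sequence $(v_m)_{m\ge0}$ is nondecreasing and concave, and $v_m<0.0711$ for all $m$.
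\end{lemma}

Appendix~\ref{app:pack} contains the proof.

\section{Optimal Error Bounds for Element-Wise Quantizers}
We first state the bounds for a general log-concave density, and then specialize them to the Laplace model.

\subsection{Optimal Bounds for Any Log-Concave Distribution}
Define
\begin{equation}\label{eq:kappa}
\boxed{\kappa_n=1+v_{\lfloor(n+1)/2\rfloor}+v_{\lceil(n+1)/2\rceil}}
\end{equation}
and $\kappa=\lim_n\kappa_n=\sup_n\kappa_n$. The recursion gives $J_2=2-4/e$, so $v_2>0.0633$. With Lemma~\ref{lem:pack}, this yields
\[
1.126<\kappa<8/7 .
\]

\begin{theorem}\label{thm:main}
For every log-concave density $p$ and every $n\ge1$,
\begin{equation}\label{eq:main}
\boxed{D_n(p)\ge\frac{\np}{12(n+\kappa_n)^2}}
\end{equation}
For odd $n$, equality holds for the Laplace density. For even $n$, it holds for the asymmetric Laplace density whose two scales are in the ratio $\rho_{n/2}:\rho_{n/2+1}$.
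\end{theorem}

Thus no choice of thresholds and levels gains more than $8/7$ of a level over the Panter--Dite prediction. For $n=1$ the theorem says that $\np\le54\operatorname{Var}(p)$. In other words, the Laplace density maximizes the R\'enyi entropy of order $1/3$ among log-concave densities of a given variance. The proof is in Appendix~\ref{app:main}.

Although $\kappa$ comes from a worst case, the common gradient models all attain it in the limit.

\begin{theorem}\label{thm:second}
Let $p=e^{-\phi}$ be a positive log-concave density on $\mathbb{R}$. Suppose that $\phi$ is twice continuously differentiable outside a bounded set, and that $\phi''/(\phi')^2\to0$ as $|x|\to\infty$. Then, as $n\to\infty$,
\[
D_n(p)=\frac{\np}{12(n+\kappa+o(1))^2}.
\]
\end{theorem}

Equivalently, $12n^2D_n(p)/\np=1-2\kappa/n+o(1/n)$. The hypothesis holds for the logistic density and for all densities proportional to $\exp(-|x|^\tau)$ with $\tau\ge1$. The leading term depends on the source, but its relative correction does not. See Appendix~\ref{app:second} for the proof.

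For the two-stage scheme, the extremal shifts do not depend on the number of levels.

\begin{theorem}\label{thm:two}
For every log-concave density $p$ and every $s\ge1$,
\begin{equation}\label{eq:two}
\boxed{\frac{\np}{6(s+3)^2}\le S_s(p)\le\frac{\np}{6(s+\sqrt2)^2}}
\end{equation}
The lower bound is attained by $p(x)\propto\exp(-2(|x|-s/2)_+)$, and the upper bound by the uniform density. For every $p$, the upper bound is met by taking $l_k$ to be the quantile of order $(k+1/\sqrt2)/(s+\sqrt2)$ of the density proportional to $p^{1/3}$.
\end{theorem}

The last statement is a rule for truncation that needs no optimization: on the companded scale, leave $1/\sqrt2$ of a step beyond each outer level. The proof is in Appendix~\ref{app:two}.

\subsection{Optimal Bounds for the Laplace Distribution}
Let $p(x)=e^{-|x|/\gamma}/(2\gamma)$, so that $\np=108\gamma^2$. For this density we leave $3/2$ steps beyond each outer level. The truncation threshold is then
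\begin{equation}\label{eq:alpha}
\boxed{\alpha=3\gamma\ln(1+s/3)}
\end{equation}
and the levels, for $k=0,\dots,s$, are
\begin{equation}\label{eq:levels}
\boxed{l_k=3\gamma\operatorname{sgn}(2k-s)\ln\frac{s+3}{s+3-|2k-s|}}
\end{equation}

\begin{theorem}\label{thm:lap}
Let Assumption~\ref{as:iid} hold with the Laplace density, and let $s\ge1$. Every element-wise scheme has
\begin{equation}\label{eq:lapany}
\cE\ge\frac{9d\gamma^2}{N(s+1+\kappa)^2},
\end{equation}
and neither $9$ nor, given $9$, the constant $\kappa$ can be improved. Every two-stage scheme has
\begin{equation}\label{eq:laplow}
\cE\ge\frac{18d\gamma^2}{N(s+3)^2}.
\end{equation}
The two-stage scheme given by \eqref{eq:alpha} and \eqref{eq:levels} has
\begin{equation}\label{eq:lapup}
\cE\le\Big(1+\frac1{3s+9}\Big)\frac{18d\gamma^2}{N(s+3)^2}<\cE_{TQ}.
\end{equation}
\end{theorem}

The ratio of \eqref{eq:yan} to \eqref{eq:laplow} is below $3/2$, and its ratio to \eqref{eq:lapany} is below $3$. The ratios tend to these values as $s\to\infty$. The first factor is mainly a matter of analysis: \cite{yan} bounds the rounding variance by a quarter of the squared step, while its average over a step is a sixth. The remaining factor of $2$ is the price of random rounding, and no choice of threshold or levels removes it. The proof is in Appendix~\ref{app:lap}.

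\subsection{Relationship With Other Quantization Bounds}

\textbf{Rate-Distortion Bounds.} The Shannon lower bound holds at every rate, and for log-concave sources it is within a constant of the rate-distortion function~\cite{kostina}. For the Laplace density it gives $D_n\ge2e\gamma^2/(\pi n^2)$. Because it also applies to vector quantizers, it falls short of $D_n$ by a factor tending to $9\pi/(2e)\approx5.2$. For the sources in Theorem~\ref{thm:second}, the relative gap in \eqref{eq:main} is $o(1/n)$.

\textbf{Dual Quantization.} The two-stage quantizer is the one-dimensional extended dual quantizer of Pag\`es and Wilbertz~\cite{pages}. They prove its sharp asymptotic rate and a finite-level upper bound in terms of moments. Jourdain and Pag\`es~\cite{jourdain} prove uniqueness of optimal dual quantizers for log-concave sources with compact support. Theorem~\ref{thm:two} adds the exact range of $S_s(p)/\np$ at each $s$.

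\textbf{Moment--Entropy Inequalities.} Sharp comparisons between variance and entropy for log-concave densities appear in~\cite{mnt,mnr}. Comparing a density with an exponential through their crossing points is a standard tool there, and we borrow it. The new part of Lemma~\ref{lem:replace} is the disjointness of the intervals, which lets us add the comparisons over any number of pieces without loss.

\textbf{Heavier Tails.} Symmetry and unimodality cannot replace Assumption~\ref{as:lc}. For $q(x)=(1+|x|)^{-1-\varepsilon/3}$ we have $\int q=6/\varepsilon$ and $\int x^2q^3\le2/\varepsilon$. Hence $p\propto q^3$ has $D_n(p)/\np\le\varepsilon^2/108$ for every $n$, and no fixed shift works as $\varepsilon\to0$.

\section{Numerical Evaluation}
Table~\ref{tab} evaluates the formulas at the bit budgets considered in~\cite{yan}. It reports no training experiments. We use $\kappa<8/7$ in \eqref{eq:lapany}, and we round lower bounds down and upper bounds up.

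\begin{table}[ht]
\centering
\caption{Laplace compression error in units of $d\gamma^2/N$.}
\label{tab}
\begin{tabular}{lccc}
\hline
 & $b=2$ & $b=3$ & $b=4$\\
\hline
Error term of~\cite{yan}, \eqref{eq:yan} & 0.606 & 0.237 & 0.0774\\
Two-stage upper bound \eqref{eq:lapup} & 0.528 & 0.186 & 0.0566\\
Two-stage lower bound \eqref{eq:laplow} & 0.500 & 0.180 & 0.0555\\
Element-wise lower bound \eqref{eq:lapany} & 0.340 & 0.107 & 0.0306\\
Shannon lower bound & 0.108 & 0.027 & 0.0067\\
\hline
\end{tabular}
\end{table}

The bounds determine the best two-stage error within $6\%$ at two bits and within $2\%$ at four bits. At three bits, no element-wise scheme improves on \eqref{eq:yan} by more than a factor of $2.21$.

\section{Conclusion}
The shifted form of the error term in~\cite{yan} reflects a general law for log-concave sources. We found the largest possible shift at every number of levels, both for arbitrary quantizers and for truncation with random rounding. The limiting shift for arbitrary quantizers is also the second-order term of the Panter--Dite formula. For independent Laplace gradients, any improvement of \eqref{eq:yan} beyond a factor of $3$ has to leave the element-wise model.

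\begin{thebibliography}{99}
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{banner} R. Banner, Y. Nahshan, and D. Soudry, ``Post training 4-bit quantization of convolutional networks for rapid-deployment,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{quicfl} R. Ben-Basat, S. Vargaftik, A. Portnoy, G. Einziger, Y. Ben-Itzhak, and M. Mitzenmacher, ``QUIC-FL: Quick unbiased compression for federated learning,'' arXiv:2205.13341.
\bibitem{yan} G. Yan, T. Li, Y. Xiao, C. Li, and L. Song, ``Truncated non-uniform quantization for distributed SGD,'' arXiv:2402.01160, 2024.
\bibitem{panter} P. F. Panter and W. Dite, ``Quantization distortion in pulse-count modulation with nonuniform spacing of levels,'' \emph{Proc. IRE}, vol. 39, 1951.
\bibitem{graf} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
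\bibitem{pages} G. Pag\`es and B. Wilbertz, ``Sharp rate for the dual quantization problem,'' arXiv:1012.3441.
\bibitem{roe} G. M. Roe, ``Quantizing for minimum distortion,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, 1964.
\bibitem{wood} R. C. Wood, ``On optimum quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
\bibitem{sullivan} G. J. Sullivan, ``Efficient scalar quantization of exponential and Laplacian random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{kostina} A. Marsiglietti and V. Kostina, ``A lower bound on the differential entropy of log-concave random vectors with applications,'' \emph{Entropy}, vol. 20, no. 3, 2018.
\bibitem{elias} P. Elias, ``Bounds on performance of optimum quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 16, 1970.
\bibitem{jourdain} B. Jourdain and G. Pag\`es, ``Optimal dual quantizers of 1D log-concave distributions: Uniqueness and Lloyd like algorithm,'' arXiv:2010.10816.
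\bibitem{mnt} M. Madiman, P. Nayar, and T. Tkocz, ``Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 1, 2021.
\bibitem{mnr} J. Melbourne, P. Nayar, and C. Roberto, ``Minimum entropy of a log-concave variable with fixed variance,'' arXiv:2309.01840.
\bibitem{bobkov} S. Bobkov, ``Extremal properties of half-spaces for log-concave distributions,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{monge} A. Aggarwal, B. Schieber, and T. Tokuyama, ``Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications,'' \emph{Discrete Comput. Geom.}, vol. 12, 1994.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
Fix $\omega$. Each symbol depends on one element only, so the elements remain independent given all the symbols. The best estimate is the conditional mean, and its error is
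\[
\frac1{N^2}\sum_{i,j}\mathbb{E}\operatorname{Var}\big(g^{(i)}_j\,\big|\,e_{ij}(g^{(i)}_j,\omega)\big).
\]
The conditional mean of an element takes at most $n$ values, so each summand is at least $D_n(p)$. Averaging over $\omega$ gives the lower bound. Conversely, if each symbol names the nearest level of $\cL$, then each summand is at most $\int Wp$.

In the two-stage scheme, the errors of the elements are independent, with second moment $\int Vp$ and a common mean $\mu$. Hence $\cE=\frac dN\int Vp+d(1-\frac1N)\mu^2$. Under symmetry, $\mu=0$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:piece}}\label{app:piece}
Use the coordinate $y=\int_{-\infty}^xq\in(0,M)$ and put $h(y)=q(x)$. Then $h'(y)=(\ln q)'(x)$ is nonincreasing, so $h$ is concave; this is the characterization of log-concavity in~\cite{bobkov}. Also $u=-h'/h$ and $q^3\dd x=h^2\dd y$. On $[x,x']$, the function $\ln q$ lies above its chord. Jensen's inequality therefore gives, for corresponding points,
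\begin{equation}\label{eq:gm}
|x'-x|\le\frac{|y'-y|}{\sqrt{h(y)h(y')}}.
\end{equation}

(a) For $x<x'$, the Cauchy--Schwarz inequality and concavity give
\begin{align*}
\int_x^{x'}q^3=\int_y^{y'}h^2&\ge(y'-y)\Big(\frac{h(y)+h(y')}2\Big)^2\\
&\ge(y'-y)\,q(x)q(x').
\end{align*}
For a bounded piece $(a,a')$, Fubini's theorem now yields
\begin{align*}
\int_IVq^3&=\iint_{a<x<x'<a'}\Big(\int_x^{x'}q^3\Big)\dd x\dd x'\\
&\ge\iint_{0<y<y'<\Delta}(y'-y)\dd y\dd y'=\frac{\Delta^3}6 .
\end{align*}
By reflection, an unbounded piece may be taken to be $(a,\infty)$. Since $h$ is concave and nonnegative, $h(y)/(M-y)$ is nondecreasing. With $w=M-y$, it follows that
\[
(x-a)q(x)=\int_{M-\Delta}^y\frac{h(y)}{h(z)}\dd z\ge w\ln\frac\Delta w .
\]
Hence $\int_IVq^3\ge\int_0^\Delta w^2\ln^2(\Delta/w)\dd w=2\Delta^3/27$.

(b) Let $y_l$ correspond to $l$. Concavity gives $h(y_l+z)\le h(y_l)(1-u(l)z)$ for $z$ of either sign. By \eqref{eq:gm},
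\begin{align*}
\int_J(x-l)^2q^3&\le\int_0^tz^2\frac{h(y_l+z)}{h(y_l)}\dd z\\
&\le\int_0^tz^2(1-u(l)z)\dd z .
\end{align*}
If $l$ is the right endpoint, integrate over $[-t,0]$ instead.

(c) Translate $y$ so that the piece is $(0,1)$. Put $h_0=h(0)$, $h_1=h(1)$ and
\[
\mu=h_1-h_0,\quad A=h'(0)-\mu,\quad B=\mu-h'(1).
\]
Concavity gives $A,B\ge0$, and the two tangent lines give
\begin{align*}
h(y)&\le h_0+\mu y+\min\{Ay,B(1-y)\}\\
&\le h_0+\mu y+\tfrac12\sqrt{AB}.
\end{align*}
Applying \eqref{eq:gm} to both factors of $V$, we obtain
\begin{align*}
\int_IVq^3&\le\int_0^1\frac{y(1-y)h(y)}{\sqrt{h_0h_1}}\dd y
\le\frac{h_0+h_1+\sqrt{AB}}{12\sqrt{h_0h_1}}\\
&\le\frac16+\frac{\mu^2}{48h_0h_1}+\frac1{24}\Big(\frac A{h_0}+\frac B{h_1}\Big).
\end{align*}
The last step uses $(h_0+h_1)^2=4h_0h_1+\mu^2$, the bound $\sqrt{4+z}\le2+z/4$, and the inequality between arithmetic and geometric means. The claim follows from
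\[
u(a')-u(a)=\frac A{h_0}+\frac B{h_1}+\frac{\mu^2}{h_0h_1}.
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
Write $q=e^{-U}$, so that $u=U'/q$, and set $u(\pm\infty)=\pm\infty$. Fix a piece $I=(a,a')$ with $G_I(q)>0$.

\emph{Step 1: choice of the exponential.} For $x\in I$, the function $z\mapsto\frac32z-6W(x)z^3$ on $[0,\infty)$ increases up to
\[
q_*(x)=(12W(x))^{-1/2}
\]
and decreases afterwards. Thus $G_I(q)\le G_I(\tilde q)$ whenever $\tilde q(x)$ lies between $q(x)$ and $q_*(x)$ at every $x\in I$.

Up to an additive constant, $\ln q_*$ is the maximum of $-\ln(x-a)$ and $-\ln(a'-x)$, where a term with an infinite endpoint is omitted. So $\ln q_*$ is convex on $I$, and $\psi=\ln q-\ln q_*$ is concave. Moreover, $\psi\to-\infty$ at both ends of $I$. At an infinite end this holds because an integrable log-concave function decays exponentially. There are two cases.

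If $\max\psi>0$, then $\{\psi\ge0\}=[x_1,x_2]\subset I$ with $x_1<x_2$. Let $\ln\tilde q$ be the affine function that agrees with $\ln q$, and hence with $\ln q_*$, at $x_1$ and $x_2$. Then $q_*\le\tilde q\le q$ on $[x_1,x_2]$, and $q\le\tilde q\le q_*$ on the rest of $I$.

If $\max\psi\le0$, let $x_1=x_2$ be a maximizer of $\psi$, and let $\ln\tilde q$ be the tangent to $\ln q$ there. Its slope is a subgradient of $\ln q_*$ at $x_1$, so $q\le\tilde q\le q_*$ on $I$.

In both cases $G_I(q)\le G_I(\tilde q)$. If $-\beta$ denotes the slope of $\ln\tilde q$, then
\begin{equation}\label{eq:touch}
\tilde q(x_1)=q(x_1),\qquad U'(x_1)\le\beta\le U'(x_2),
\end{equation}
and $-\beta$ is a subgradient of $\ln q_*$ at some point of $[x_1,x_2]$.

\emph{Step 2: the sign.} The last property forces $\beta>0$ if $a'=\infty$, and $\beta<0$ if $a=-\infty$. If $\beta=0$, then $I$ is bounded and $\tilde q$ is constant. With $\Delta=\int_I\tilde q$, its score would be $\frac32\Delta-\frac12\Delta^3-1\le0$, a contradiction. We give $I$ the sign of $\beta$.

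\emph{Step 3: disjointness.} Suppose that $\beta>0$, so that $a$ is finite. Put $R=\tilde q(a)/\beta$ and $r=\tilde q(a')/\beta$. Then $G_I(q)\le f(r,R)$. We claim that
\begin{equation}\label{eq:nest}
u(a)\le1/R<1/r\le u(a').
\end{equation}
If $a'=\infty$, the last inequality reads $\infty\le\infty$. Otherwise it follows from $U'(a')\ge\beta$ and $q(a')\le\tilde q(a')$.

For the first inequality, put $\beta_0=U'(a)\le\beta$ and $\delta=x_1-a$. We may assume $\beta_0>0$, since otherwise $u(a)\le0$. Every subgradient of $\ln q_*$ at a point $x$ is at least $-1/(x-a)$. Therefore $\beta\le1/\delta$, and $z\mapsto ze^{-z\delta}$ increases on $[0,\beta]$. Convexity of $U$ gives $q(x_1)\le q(a)e^{-\beta_0\delta}$. Using \eqref{eq:touch},
\[
u(a)=\frac{\beta_0}{q(a)}\le\frac{\beta_0e^{-\beta_0\delta}}{q(x_1)}
\le\frac{\beta e^{-\beta\delta}}{\tilde q(x_1)}=\frac1R .
\]
This proves \eqref{eq:nest}.

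Since $u$ is nondecreasing, the open intervals $(u(a),u(a'))$ of different pieces are disjoint. By \eqref{eq:nest}, so are the intervals $(r,R)$ of the pieces with positive sign. The pieces with negative sign are handled by the reflection $x\mapsto-x$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}
Put $\Delta=R-r$ and $\zeta=\Delta/(2\sqrt{rR})=\sinh(\frac12\ln\frac Rr)$, with $\zeta=\infty$ if $r=0$. Substituting $\sinh3z=3\sinh z+4\sinh^3z$ in \eqref{eq:c} gives $c(r,R)=\chi\Delta^3/12$, where
\begin{align*}
\chi&=\frac89+\frac23\cdot\frac{\zeta-\operatorname{arcsinh}\zeta}{\zeta^3}\\
&=\frac89+\frac23\int_0^1\frac{t^2\dd t}{1+\zeta^2t^2+\sqrt{1+\zeta^2t^2}} .
\end{align*}
So $\chi$ decreases from $1$ to $8/9$ as $\zeta$ goes from $0$ to $\infty$. The denominator is at most $2+\frac32\zeta^2t^2$, so its reciprocal is at least $\frac12-\frac38\zeta^2t^2$. Hence
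\begin{equation}\label{eq:chi}
f=\frac32\Delta-\frac\chi2\Delta^3-1,\qquad 1-\chi\le\frac{\zeta^2}{20}.
\end{equation}

\emph{The maximum.} By \eqref{eq:chi}, an interval of length $1$ has $f\ge0$, so we may enlarge any family to exactly $m$ intervals. Sliding an interval towards $0$ increases $\zeta$ and therefore does not decrease $f$. It thus suffices to consider \emph{chains} $0=r_0<r_1<\dots<r_m=R$ of adjacent intervals.

For a chain, $\sum_kc(r_{k-1},r_k)$ equals $\int_0^\infty W\tilde q^3$ for $\tilde q(x)=Re^{-x}$ and the levels $\ln(R/r_k)$, $1\le k\le m$. Every set of $m$ levels starting at $0$ arises in this way. By \eqref{eq:half}, the best chain ending at $R$ has total score
\[
\frac32R-\frac{R^3}{2\rho_m^2}-m .
\]
This is largest at $R=\rho_m$, where it equals $v_m$. The first claim follows, and so does monotonicity.

\emph{Concavity.} We use the path-exchange argument for Monge weights~\cite{monge}. For $0<r\le R$,
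\[
\partial_r\partial_Rf=3\sqrt{rR}\,\ln(R/r)\ge0 .
\]
By integration and continuity, for $0\le r\le r'<R'\le R$,
\begin{equation}\label{eq:monge}
f(r,R')+f(r',R)\ge f(r,R)+f(r',R').
\end{equation}
Let $m\ge1$, and take optimal chains $(x_0,\dots,x_{m-1})$ and $(y_0,\dots,y_{m+1})$. If $x_{m-1}\le y_m$, move the interval $(y_m,y_{m+1})$ from the second family to the first. This gives two families of $m$ disjoint intervals with the same total score.

Otherwise, let $k$ be the least index with $x_k>y_{k+1}$. Then $k\ge1$ and $x_{k-1}\le y_k<y_{k+1}<x_k$. The chains
\begin{gather*}
(x_0,\dots,x_{k-1},y_{k+1},\dots,y_{m+1}),\\
(y_0,\dots,y_k,x_k,\dots,x_{m-1})
\end{gather*}
have $m$ intervals each, and by \eqref{eq:monge} the total score has not decreased. In both cases $v_{m-1}+v_{m+1}\le2v_m$.

\emph{The numerical bound.} Discard all intervals with $f\le0$. The others satisfy $\frac32\Delta-\frac49\Delta^3>1$, which forces $0.84<\Delta<1.27$. Maximizing \eqref{eq:chi} over $\Delta$ with $\chi$ fixed gives $f\le\chi^{-1/2}-1$. The interval nearest to $0$ therefore contributes at most $\sqrt{9/8}-1<0.0607$. Every other interval has $r>0.84$ and
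\[
f\le\frac{1-\chi}{\chi+\sqrt\chi}\le0.55\,\frac{\zeta^2}{20}
=\frac{0.55\,\Delta}{80}\Big(\frac1r-\frac1R\Big).
\]
By disjointness, these terms add up to at most $0.55\cdot1.27/(80\cdot0.84)<0.0104$. Hence $v_m<0.0711$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Smoothing.} Fix $\cL$. Let $p_\varepsilon$ be the convolution of $p$ with a centered Gaussian density of variance $\varepsilon^2$. It is positive, smooth and log-concave, and it tends to $p$ almost everywhere as $\varepsilon\to0$. Fatou's lemma gives $\liminf\|p_\varepsilon\|_{1/3}\ge\np$. The functions $W$ and $V$ are continuous with quadratic growth, so $\int Wp_\varepsilon\to\int Wp$ and $\int Vp_\varepsilon\to\int Vp$. It therefore suffices to prove the lower bound, here and in Theorem~\ref{thm:two}, for positive smooth $p$.

\emph{The lower bound.} Take $M=n+\kappa_n$. Let $m_+$ and $m_-$ count the pieces of each sign in Lemma~\ref{lem:replace}, so that $m_++m_-\le n+1$. The remaining pieces have nonpositive scores. Lemmas~\ref{lem:replace} and~\ref{lem:pack} give
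\[
\sum_IG_I(q)\le v_{m_+}+v_{m_-}\le\kappa_n-1,
\]
where the second step uses the monotonicity and concavity of $(v_m)$. By \eqref{eq:score}, the left side equals $\frac32M-6\int Wq^3-(n+1)$. Thus $\int Wq^3\ge M/12$, and \eqref{eq:scale} gives \eqref{eq:main}.

\emph{Equality.} Let $m=\lfloor(n+1)/2\rfloor$ and $m'=\lceil(n+1)/2\rceil$. Put $q(x)=e^{-x/\rho_m}$ for $x\ge0$ and $q(x)=e^{x/\rho_{m'}}$ for $x<0$. Its mass is $M=\rho_m+\rho_{m'}=n+\kappa_n$. On the two half-lines, use the optimal $m$ and $m'$ levels from \eqref{eq:half}. They share the level $0$, so there are $n$ levels, and $\int Wq^3=M/12$. The density $p\propto q^3$ therefore attains \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:second}}\label{app:second}
Put $n_{\rm eff}=(\np/(12D_n(p)))^{1/2}$. Theorem~\ref{thm:main} gives $n_{\rm eff}-n\le\kappa$. For the other direction, fix $m\ge1$, let $n\to\infty$, and set
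\[
K=n-2m+1,\qquad M=K+2\rho_m=n+1+2v_m .
\]
Write $q=e^{-U}$, so that $U-\phi/3$ is constant in $x$.

The function $Mu$ does not depend on $M$. It is nondecreasing, is continuous outside a bounded set, and tends to $\pm\infty$ at $\pm\infty$. So for large $n$ there are points $a_-<a_+$ with $u(a_\pm)=\pm1/\rho_m$, and $a_\pm\to\pm\infty$.

\emph{The tails.} Let $\ln\tilde q$ be the tangent to $\ln q$ at $a_+$. Then $q\le\tilde q$, and $\tilde q$ has mass $1/u(a_+)=\rho_m$ on $[a_+,\infty)$. By \eqref{eq:half}, there are $m$ levels starting at $a_+$ for which
\[
\int_{a_+}^\infty Wq^3\le\frac{\rho_m}{12}.
\]
The product $u(x)\int_x^\infty q$ does not depend on $M$. Since $(e^{-U}/U')'=-e^{-U}(1+U''/U'^2)$, l'H\^opital's rule shows that this product tends to $1$ as $x\to\infty$. Hence the mass of $q$ on $[a_+,\infty)$ is $\rho_m+o(1)$. Treat the left tail in the same way.

\emph{The middle.} The mass of $(a_-,a_+)$ is $K+o(1)$. Use the remaining $K-1$ levels to cut it into $K$ pieces of equal mass $\Delta=1+o(1/K)$. Apply Lemma~\ref{lem:piece}(b) to the two halves, by mass, of such a piece $(a,a')$. This gives
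\[
\int_a^{a'}Wq^3\le\frac{\Delta^3}{12}+\frac{\Delta^4}{64}\big(u(a')-u(a)\big).
\]
The increments of $u$ add up to $2/\rho_m$. Including the tails, we get
\[
\int Wq^3\le\frac M{12}+\frac1{32\rho_m}+o(1).
\]
By \eqref{eq:scale} and $(1+z)^{-1/2}\ge1-z/2$, this implies $n_{\rm eff}\ge M-3/(16\rho_m)-o(1)$. Therefore
\[
\liminf_{n\to\infty}\,(n_{\rm eff}-n)\ge1+2v_m-\frac3{16\rho_m}.
\]
Since $\rho_m\ge m$, the right side tends to $\kappa$ as $m\to\infty$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
\emph{The lower bound.} As in Appendix~\ref{app:main}, assume that $p$ is positive. Take $M=s+3$. For $\Delta\ge0$, the tangent lines at $1$ and $3/2$ give
\[
\frac{\Delta^3}6\ge\frac\Delta2-\frac13,\qquad
\frac{2\Delta^3}{27}\ge\frac\Delta2-\frac12 .
\]
There are $s$ bounded and two unbounded pieces, so Lemma~\ref{lem:piece}(a) yields
\[
\int Vq^3\ge\frac M2-\frac s3-1=\frac M6 .
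\]
Now apply \eqref{eq:scale}. For equality, take $q(x)=\exp(-\frac23(|x|-s/2)_+)$ and $l_k=k-s/2$. Then $\int q=s+3$ and $\int Vq^3=s/6+1/2$.

\emph{The upper bound.} Take $M=s+\sqrt2$. With the stated levels, the bounded pieces have mass $1$ and the unbounded pieces have mass $1/\sqrt2$. Put $\delta=u(l_s)-u(l_0)\ge0$. Parts (c) and (b) of Lemma~\ref{lem:piece} give
\[
\int Vq^3\le\Big(\frac s6+\frac\delta{24}\Big)+\Big(\frac{\sqrt2}6-\frac\delta{16}\Big)\le\frac M6 .
\]

For equality, let $q=1$ on $[0,M]$ and $q=0$ elsewhere. Projecting the levels onto $[0,M]$ does not increase $V$ there, so assume that they lie in this interval, allowing repetitions. Each of the $s$ inner pieces, of length $\Delta$, contributes $\Delta^3/6\ge\Delta/2-1/3$. Each of the two outer pieces contributes $\Delta^3/3\ge\Delta/2-\sqrt2/6$, where $\Delta$ is its mass. The total is at least $M/2-(s+\sqrt2)/3=M/6$.\hfill$\square$

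\subsection{Proof of Theorem~\ref{thm:lap}}\label{app:lap}
Since $\np=108\gamma^2$, the bounds \eqref{eq:lapany} and \eqref{eq:laplow} follow from Lemma~\ref{lem:reduce} and Theorems~\ref{thm:main} and~\ref{thm:two}. The optimality of $9$ and $\kappa$ follows from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:second}.

For \eqref{eq:lapup}, take $M=s+3$, so that $q(x)=\frac M{6\gamma}e^{-|x|/(3\gamma)}$. The levels \eqref{eq:levels} are symmetric. They give bounded pieces of mass $1$ and unbounded pieces of mass $3/2$. Each unbounded piece contributes $c(0,3/2)=1/4$, and $u(l_s)=-u(l_0)=2/3$. By Lemma~\ref{lem:piece}(c),
\[
\int Vq^3\le\frac s6+\frac1{18}+\frac12=\frac M6\Big(1+\frac1{3M}\Big).
\]
With \eqref{eq:scale} and Lemma~\ref{lem:reduce}, this is the first inequality in \eqref{eq:lapup}. Since $3\sqrt6/2<3.675$, the second follows from
\[
\Big(1+\frac1{3M}\Big)\Big(1+\frac{0.675}M\Big)^2<\frac32 .
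\]
The left side decreases in $M$ and is below $1.48$ at $M=4$.\hfill$\square$

\end{document}
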